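# The Size of Flow-based Prediction Sets: Flow Hulls, Optimal Transport, and a Near-Optimal Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based conformal prediction reports the image of a Gaussian ball under a flow trained by flow matching. An exact flow gives exact coverage, but this leaves two questions open: (1) **which set is reported, and how large it is**, and (2) **whether an optimal transport coupling, or some other change, makes it smaller**. We answer both for exact flows and residuals concentrated near a compact set. The rescaled score converges to a limit determined by the gradient flow of the distance function. This limit vanishes on a *flow hull*, which lies between the support and its convex hull and gives the exact order of the volume for Gaussian mixtures at high confidence. Optimal transport replaces the flow hull by the whole convex hull, and can enlarge the set polynomially at every confidence level. We then append logarithmically many Fourier coordinates to the residual. For every bounded distribution, the resulting set keeps conditional coverage and lies between two superlevel sets of smoothed densities. Its volume is minimal up to logarithmic factors for mixtures, manifolds and regular fractals.

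## 1 Introduction

A prediction set is useful only if it is both valid and small. For multi-dimensional outcomes, a common way to obtain flexible shapes is to transport the residual to a spherical reference distribution and keep the preimage of a ball. This has been done with normalizing flows [2] and with optimal transport (OT) [3, 4], the latter building on Monge–Kantorovich ranks [5].

Lee, Xu and Xie [1] brought this construction to time series. Their method, FCP, learns the transport by flow matching [6], conditionally on the past. They give coverage statements for accurate flows, suggest that flexible shapes explain the small sets they observe, and propose the OT coupling as the next step toward smaller sets. Accuracy of the flow does not settle the question of size. An exact flow sends almost no probability into a gap between modes, yet the image of the ball may contain the whole gap.

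Several works seek efficiency by other means. Zhang et al. [7] minimize the volume of OT sets over Mahalanobis costs. Other methods replace the ball by a threshold on an estimated density [8, 9] or by a different score [10]. Topological limitations of flows, and augmentation as a remedy, are known in density modeling [11, 12]. To our knowledge, none of these works determines the size of the flow matching image of a ball.

The geometry of sampling trajectories is better understood. Denoisers approximate projections onto the support [13], trajectories are attracted to its convex hull [14], and late-time dynamics have been related to its distance geometry [15]. Zhao et al. [16] connect the errors of few-step samplers to alpha complexes. A prediction set requires following the flow in the opposite, expanding direction, for a logarithmic time that diverges as the noise vanishes. The objects we need come from computational geometry: the distance flow of Lieutier [17] and the flow complex of Giesen and John [18].

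In this work, we identify the limiting scores. When the residual concentrates near a compact set $K$, the rescaled scores of OT, flow matching and the ideal density threshold converge, respectively, to the three terms of
$$\operatorname{dist}(y,\operatorname{conv}K)\ \le\ |\Xi(y)|\ \le\ \operatorname{dist}(y,K),$$
where $\Xi$ depends only on $K$. Both transports can be polynomially inefficient, and OT can be polynomially worse than flow matching. We then give a fixed lift of the residual after which the latent norm controls the smoothed log-density, for every bounded distribution. All results concern population flows with guidance scale $w=1$, the value at which the flow transports the conditional law.

## 2 Problem Setup

Fix a time index $i$ and a context $z_i$, and let $Y=y_i-\hat y_i\in\mathbb R^d$ be the prediction residual. All probabilities are conditional on $z_i$. A set $C$ with $\mathbb P(Y\in C)\ge1-\alpha$ therefore gives a prediction set $\hat y_i+C$ with conditional coverage. No exchangeability, stationarity or mixing is used. Write $V^*_\alpha$ for the least volume of such a set, $B$ for the closed unit ball, and $r=\chi_d^{-1}(1-\alpha)$ for the chi quantile, where $0<\alpha<1$.

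Except in Theorem 4.8, we assume
$$Y=X+\sigma Z,\qquad X\sim\mu,\quad Z\sim\mathcal N(0,I_d),\quad 0<\sigma<1,\tag{1}$$
where $X$ and $Z$ are independent and $\mu$ has compact support $K\subset B$. The law $\mu$ describes the structured part of the error, such as a change of regime or a shock at a few sensors. Equation (1) is also the endpoint of a Gaussian path with terminal standard deviation $\sigma$ for any residual bounded by one. Unspecified constants may depend on $d,\mu,\alpha$, but not on $\sigma$.

We call $\mu$ *$k$-regular*, for real $k\in[0,d]$, if $\mu(a+\rho B)\asymp\rho^k$ uniformly over $a\in K$ and $0<\rho\le1$. The density of $Y$ is then $O(\sigma^{k-d})$, and a packing argument gives $\operatorname{Vol}(K+\rho B)=O(\rho^{d-k})$ for $\rho\le1$. Since $K+\sigma rB$ has coverage at least $1-\alpha$,
$$V^*_\alpha\asymp\sigma^{d-k}.\tag{2}$$

## 3 Method

### 3.1 Preliminary: Flow and Prediction Set

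Let $X_t=tY+(1-t)Z_0$ with an independent standard Gaussian $Z_0$. The flow matching loss is minimized by $u_t(x)=\mathbb E[Y-Z_0\mid X_t=x]$. Let $\xi_\sigma$ be the inverse of its time-one map. This is the heat flow map of Kim and Milman [19], and $\xi_\sigma(Y)\sim\mathcal N(0,I_d)$. The FCP set is
$$C_\alpha=\{y:|\xi_\sigma(y)|\le r\}.$$

For $v\ge0$, define the posterior and its mean by
$$\pi_{v,\zeta}(da)\propto e^{v\zeta\cdot a-v^2|a|^2/2}\mu(da),\qquad m_v(\zeta)=\int a\,\pi_{v,\zeta}(da).$$

**Lemma 3.1 (Normal form).** *For any compactly supported $\mu$ in any dimension, $\xi_\sigma(y)=\zeta(0)$, where*
$$\zeta'(v)=m_v(\zeta(v)),\qquad \zeta(1/\sigma)=y/\sigma.\tag{3}$$
*The map $\sigma\xi_\sigma$ is 1-Lipschitz, and $y-\sigma\xi_\sigma(y)\in\operatorname{conv}K$.*

With the exact quadratic OT coupling, the interpolating lines do not cross and flow matching returns them. The inverse flow is then the Brenier map $\xi^{\rm OT}_\sigma$ from the law of $Y$ to $\mathcal N(0,I_d)$. Its prediction set is
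$$C^{\rm OT}_\alpha=\{y:|\xi^{\rm OT}_\sigma(y)|\le r\}.$$
Both sets have coverage exactly $1-\alpha$.

### 3.2 Preliminary: Distance Flow and Flow Hull

Let $\Gamma(x)$ be the set of points of $K$ nearest to $x$. The *distance flow* is
$$\dot x(\tau)\in x(\tau)-\operatorname{conv}\Gamma(x(\tau)),\qquad x(0)=y.\tag{4}$$
It is gradient ascent of $\frac12\operatorname{dist}(\cdot,K)^2$, a time change of the flow in [17]. The set $\operatorname{conv}\Gamma(x)$ is the subdifferential of the finite convex function $\max_{a\in K}(x\cdot a-|a|^2/2)$. Hence (4) has a unique locally Lipschitz solution on $[0,\infty)$ [20, Chapter III].

**Lemma 3.2 (Limiting score).** *The limit $\Xi(y)=\lim_{\tau\to\infty}e^{-\tau}x(\tau)$ exists and is 1-Lipschitz in $y$. Moreover, $x(\tau)-e^\tau\Xi(y)\in\operatorname{conv}K$ for all $\tau\ge0$, and*
$$\operatorname{dist}(y,\operatorname{conv}K)\le|\Xi(y)|\le\operatorname{dist}(y,K).$$

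We call $\mathcal F=\{\Xi=0\}$ the *flow hull*. It is the compact set of points whose trajectories stay bounded, and $K\subset\mathcal F\subset\operatorname{conv}K$. For finite sets in general position, it is the union of the bounded cells of the flow complex [18].

### 3.3 Lifted Flow-based Prediction

**Lift design.** Let $Q=[-2,2]^d$, and let $\bar Y$ be the projection of $Y$ onto $Q$. Choose a resolution $\eta\in(0,1)$, and set
$$J=\lceil\log_2(4/\eta)\rceil,\qquad \rho_j=2^{2-j},\qquad n=d(2J+1).$$
Writing $y_l$ for the coordinates of $y$, define $L:Q\to\mathbb R^n$ by
$$L(y)=\Big(y,\ \big(\rho_j\cos(y_l/\rho_j),\ \rho_j\sin(y_l/\rho_j)\big)_{1\le l\le d,\ 1\le j\le J}\Big).$$
Fourier features are commonly used as network inputs [21]. Here they are coordinates of the transported variable.

**Prediction set.** Run ordinary flow matching with target $L(\bar Y)+\eta Z'$, where $Z'\sim\mathcal N(0,I_n)$ is independent. Let $\tilde\xi$ be the inverse flow, and define
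$$e(y)=|\tilde\xi(L(y))|,\qquad C^{L}_\alpha=\{y\in Q:e(y)\le R\},\qquad R=2\chi_n^{-1}(1-\alpha/3).$$
The lift depends on neither the distribution nor the context. As in FCP, testing membership takes one ODE solve, with no divergence computation and no calibration set.

## 4 Theory

We first describe the FCP set, then compare it with the OT set, and finally analyze the lift. All proofs are in Appendix A.

### 4.1 Shape and Size under Flow Matching

**Theorem 4.1 (Limit for every compactly supported law).** *As $\sigma\to0$, $\sigma\xi_\sigma\to\Xi$ uniformly on bounded sets. For every $\alpha$ and $\varepsilon>0$, we have $C_\alpha\subset\mathcal F+\varepsilon B$ for all small $\sigma$.*

A mild mass condition makes this quantitative.

**Assumption 4.2 (Polynomial mass).** For some $\kappa\ge0$, $\mu(a+\rho B)\ge\rho^\kappa$ for all $a\in K$ and $0<\rho\le1/2$.

Every $k$-regular law satisfies this assumption for some $\kappa$.

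**Theorem 4.3 (Non-asymptotic shape).** *Under Assumption 4.2, let*
$$\beta(t)=3\sqrt{\kappa+4}\,\log\Big(e+\frac{2+t}{\sigma}\Big).$$
*Then $|\xi_\sigma(y)-\Xi(y)/\sigma|\le\beta(|\xi_\sigma(y)|)$ for every $y$, and*
$$\{|\Xi|\le\sigma(r-\beta(r))\}\ \subset\ C_\alpha\ \subset\ \{|\Xi|\le\sigma(r+\beta(r))\}.\tag{5}$$

The function $\beta$ does not involve $d$, whereas $r\ge\sqrt{d-1}$ for $\alpha\le1/2$. Thus, when $d\gg(\kappa+4)\log^2(ed/\sigma)$, the two thresholds in (5) agree to first order at ordinary confidence levels. The set then contains the entire flow hull, however small the density is there.

For mixtures, the logarithm disappears and the order of the volume is determined.

**Theorem 4.4 (Gaussian mixtures).** *Let $K$ be finite. Then $\mathcal F$ is a finite union of polytopes. There are constants $C_0,C_1$, depending only on $\mu$, such that $|\xi_\sigma(y)-\Xi(y)/\sigma|\le C_0$ for all $y,\sigma$, and*
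$$C_\alpha\subset\mathcal F+C_1\sigma(r+C_0)B.$$
*If $r>C_0$, then also $\mathcal F+\sigma(r-C_0)B\subset C_\alpha$, and*
$$\operatorname{Vol}(C_\alpha)\asymp\sigma^{d-\dim\mathcal F}.$$

No general position assumption is needed. On a closed manifold, topology forces a polynomial loss relative to (2).

**Theorem 4.5 (Closed manifolds).** *Let $K$ be a compact smooth submanifold without boundary, of dimension $1\le k\le d-1$. For every $\mu$ with support $K$, and all sufficiently small $\alpha$ and $\sigma$,*
$$\operatorname{Vol}(C_\alpha)\ge c\,\sigma^{d-k-1}.$$

The exponent is attained by a round $k$-sphere in a $(k+1)$-plane, because $C_\alpha\subset\operatorname{conv}K+\sigma rB$.

### 4.2 Optimal Transport Coupling

Let $\Pi$ be the projection onto $\operatorname{conv}K$.

**Theorem 4.6 (OT fills the convex hull).** *For every $\mu$, $\sigma\xi^{\rm OT}_\sigma(y)\to y-\Pi(y)$ uniformly on bounded sets. Moreover, for every $\alpha$,*
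$$\limsup_{\sigma\to0}\operatorname{Vol}(C_\alpha)\le\operatorname{Vol}(\mathcal F)\le\operatorname{Vol}(\operatorname{conv}K)=\lim_{\alpha'\to0}\liminf_{\sigma\to0}\operatorname{Vol}(C^{\rm OT}_{\alpha'}).$$

In this high-confidence limit, the OT coupling never reduces the volume. We do not claim that ordering for every $\mu$ at every fixed level. For shocks at a few sensors, however, there is a separation at all levels.

**Theorem 4.7 (Separation at every confidence level).** *Let $1\le k<d$. Generate $X$ by choosing $k$ coordinates uniformly at random, filling them with independent uniform variables on $[-k^{-1/2},k^{-1/2}]$, and setting the others to zero. For every $\alpha\in(0,1)$, as $\sigma\to0$,*
$$\operatorname{Vol}(C_\alpha)=O\big(\sigma^{d-k}\log^{2d}(1/\sigma)\big),\qquad \operatorname{Vol}(C^{\rm OT}_\alpha)\asymp1.$$

By (2), flow matching is optimal here up to logarithms. The OT volume always stays bounded, so $\sigma^{-(d-k)}$ is the largest possible power in this ratio for a $k$-regular law.

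### 4.3 Coverage and Size after Lifting

For an arbitrary residual $Y$, define
$$I_\eta(y)=-\log\mathbb E\,e^{-|\bar Y-y|^2/(2\eta^2)}.$$
Up to an additive constant, this is the negative log-density of $\bar Y+\eta Z$ for an independent Gaussian $Z$. Without the lift, a point of the flow hull can have bounded score while $I_\sigma$ is of order $\sigma^{-2}$. The lift rules this out for all distributions at once.

**Theorem 4.8 (Distribution-free guarantee).** *Let $Y$ have any distribution on $\mathbb R^d$, and let $0<\eta<1$.*

*(a) $\mathbb P(Y\in C^L_\alpha)\ge1-\alpha$ whenever $\mathbb P(Y\notin Q)\le\alpha/3$.*

*(b) For every $y\in Q$,*
$$\tfrac12e(y)^2\le I_{\eta/\sqrt{J+1}}(y),\qquad I_\eta(y)\le675\,d\,(J+1)^2\,(1+e(y))^2.$$

*(c) Put $S_R=3\sqrt d\,(J+1)(1+R)$. Every Borel set $A$ with $\mathbb P(\bar Y\notin A)\le e^{-76S_R^2}$ satisfies*
$$C^L_\alpha\subset A+13\,\eta S_R\,B.$$

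Part (c) holds for any radius $R\ge0$, including a calibrated one. Its competitor $A$ may have any shape, but must have much higher coverage than $1-\alpha$. Under (1) with a regular $\mu$, this requirement costs only logarithms.

**Corollary 4.9 (Near-minimal volume).** *Assume (1) and $\eta\le\sigma$. For every $\mu$,*
$$C^L_\alpha\subset K+C_{d,\alpha}\,\sigma\log^{3/2}(4/\eta)\,B,$$
*where $C_{d,\alpha}$ depends only on $d$ and $\alpha$. Coverage is at least $1-\alpha$ once $\mathbb P(\sigma|Z|>1)\le\alpha/3$. If $\mu$ is $k$-regular, then, with $C$ independent of $\sigma$ and $\eta$,*
$$\operatorname{Vol}(C^L_\alpha)\le C\log^{3(d-k)/2}(4/\eta)\;V^*_\alpha.$$

The method uses neither $K$ nor $k$, and it needs only a polynomially accurate lower bound on $\sigma$.

**Remark 4.10 (Learned flows).** Suppose a learned field in (3) differs from $m_v$ by at most $\varepsilon_v$ along its trajectory. The score then changes by at most $\int\varepsilon_v\,dv$, as shown in the proof of Lemma 3.1. The score bounds for flow matching, lifted or not, carry over with this additive error.

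## 5 Examples

For three modes in the plane, $\mathcal F$ is the filled triangle if the triangle is acute, and the union of its two shorter sides if it is obtuse. At high confidence, the area of the FCP set is therefore of order $1$ in the first case and $\sigma$ in the second. The OT set has area of order $1$ in both cases. The lifted set has the optimal area $\sigma^2$, up to logarithms, in both.

The table lists volume orders for small fixed $\alpha$, regular $\mu$, full-dimensional $\operatorname{conv}K$, and $\eta=\sigma$. A star means up to logarithmic factors.

| Support | Minimum | FCP | OT coupling | Lifted FCP |
|---|---|---|---|---|
| Finite set | $\sigma^d$ | $\sigma^{d-\dim\mathcal F}$ | $1$ | $\sigma^d$ * |
| Closed $k$-manifold | $\sigma^{d-k}$ | at least $\sigma^{d-k-1}$ | $1$ | $\sigma^{d-k}$ * |
| $k$-sparse shocks | $\sigma^{d-k}$ | $\sigma^{d-k}$ * | $1$ | $\sigma^{d-k}$ * |

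## 6 Conclusion

At small noise, the size of a flow-based prediction set is governed by the flow hull of the support. The OT coupling replaces this hull by the convex hull, so it is not a general route to smaller sets. A fixed Fourier lift removes the polynomial loss while keeping the latent-ball construction. We have not analyzed guidance scales other than one or the sample complexity of learning the lifted flow, and we have not tested the lift empirically.

## A Proofs

### Proof of Lemma 3.1

Write $X_t=tX+N_t$, where $N_t=t\sigma Z+(1-t)Z_0$ has covariance $b_t^2I$ and $b_t^2=t^2\sigma^2+(1-t)^2$. Gaussian regression gives $\mathbb E[\dot N_t\mid N_t]=(\dot b_t/b_t)N_t$. Hence
$$u_t(x)=m+\frac{\dot b_t}{b_t}(x-tm),\qquad m=m_{t/b_t}(x/b_t).$$
Along a trajectory, $d(x/b_t)=m\,d(t/b_t)$. Since $v=t/b_t$ increases from $0$ to $1/\sigma$, this is (3).

The field $m_v$ takes values in $\operatorname{conv}K$, and its Jacobian $v\operatorname{Cov}(\pi_{v,\zeta})$ is bounded and positive semidefinite. Thus (3) is globally well posed, and the distance between two solutions is nondecreasing in $v$. This gives the Lipschitz bound. Integrating (3) gives $y-\sigma\xi_\sigma(y)\in\operatorname{conv}K$.

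If one of the two fields is perturbed by at most $\varepsilon_v$, the derivative of the distance is at least $-\varepsilon_v$. This proves Remark 4.10. ∎

### Proof of Lemma 3.2

Put $z(u)=u\,x(\log(1/u))$ for $0<u\le1$. Almost everywhere,
$$z'(u)\in\operatorname{conv}\Gamma(z(u)/u)\subset\operatorname{conv}K.\tag{6}$$
Thus $\Xi(y)=z(0+)$ exists, and $z(u)-\Xi(y)\in u\operatorname{conv}K$. Taking $u=1$ gives the lower bound on $|\Xi|$.

Subdifferentials are monotone, so the distance between two solutions of (6) is nondecreasing in $u$. Hence $\Xi$ is 1-Lipschitz. Points of $K$ are stationary for (4), so $\Xi$ vanishes on $K$. The upper bound follows. ∎

### A comparison lemma

Fix $y$, let $\zeta$ solve (3), and put $\xi=\zeta(0)$. With $z$ as in (6), define
$$\bar\zeta(v)=z(\sigma v)/\sigma,\qquad \Delta=\zeta-\bar\zeta.$$
Then $\Delta(1/\sigma)=0$ and $\Delta(0)=\xi-\Xi(y)/\sigma$. Let $\omega(\rho)=\inf_{a\in K}\mu(a+\rho B)$. It is positive by compactness, and $\omega(2)=1$.

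**Lemma A.1.** *We have*
$$|\Delta(0)|^2\le2\int_0^{1/\sigma}\inf_{\rho>0}\Big[\rho(|\xi|+2v)+\frac1v\log\frac1{\omega(\rho)}\Big]dv.$$

*Proof.* Set $\ell_v(\zeta,a)=\zeta\cdot a-v|a|^2/2$, and define the convex functions
$$H_v(\zeta)=\max_{a\in K}\ell_v(\zeta,a),\qquad h_v(\zeta)=\frac1v\log\int e^{v\ell_v(\zeta,a)}\mu(da).$$
Then $h_v\le H_v$, $\zeta'=\nabla h_v(\zeta)$ and $\bar\zeta'\in\partial H_v(\bar\zeta)$. By convexity,
$$\Delta\cdot\Delta'\ge h_v(\zeta)-h_v(\bar\zeta)+H_v(\bar\zeta)-H_v(\zeta)\ge-(H_v-h_v)(\zeta).$$
Since $|\zeta(v)|\le|\xi|+v$, the function $\ell_v(\zeta(v),\cdot)$ is $(|\xi|+2v)$-Lipschitz on $B$. Restricting the integral in $h_v$ to the ball of radius $\rho$ around a maximizer bounds $(H_v-h_v)(\zeta)$ by the bracket. Now integrate in $v$. ∎

### Proof of Theorem 4.1

Let $A=|y|+3$, so that $|\xi|+2v\le A/\sigma$. In Lemma A.1, take $\rho=2$ for $v\le1$ and a fixed $\rho$ for $v>1$. This gives
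$$|\sigma\xi_\sigma(y)-\Xi(y)|^2\le4A\sigma+2A\rho+2\sigma^2\log\frac1\sigma\,\log\frac1{\omega(\rho)}.$$
Let $\sigma\to0$ and then $\rho\to0$. Since $C_\alpha\subset(1+\sigma r)B$, it follows that $\sup_{C_\alpha}|\Xi|\to0$. The inclusion follows by compactness. ∎

### Proof of Theorem 4.3

Let $M=v(|\xi|+2v)$. If $M\le2$, take $\rho=2$ in Lemma A.1. Then $v$ times the bracket is $2M\le4\log(1+M)$. If $M>2$, take $\rho=1/M$, which bounds it by $1+\kappa\log M$. In both cases it is at most $(\kappa+4)\log(1+M)$.

Put $q=(2+|\xi|)v$ and $q_1=(2+|\xi|)/\sigma$. Since $1+M\le(1+q)^2$,
$$|\Delta(0)|^2\le4(\kappa+4)\int_0^{q_1}\frac{\log(1+q)}q\,dq\le4(\kappa+4)\Big(\frac{\pi^2}6+\frac{\log^2(1+q_1)}2\Big)\le\beta(|\xi|)^2.$$
The middle step uses $\frac1q=\frac1{1+q}+\frac1{q(1+q)}$.

The right inclusion in (5) follows because $\beta$ is increasing. The left inclusion is trivial unless $r\ge\beta(r)$. In that case the convex function $t-\beta(t)$, which is negative at zero, is strictly increasing on $[r,\infty)$. Thus $|\xi|>r$ implies
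$$|\Xi(y)|/\sigma\ge|\xi|-\beta(|\xi|)>r-\beta(r).\qquad∎$$

### Proof of Theorem 4.4

We use a norm adapted to the differences of the atoms. The idea of such norms comes from the Skorokhod problem [22].

**Lemma A.2 (Adapted norm).** *Let $E$ be a finite nonempty set of nonzero vectors. There are a norm $N\ge|\cdot|$ and $c>0$ such that, at every $x\ne0$, $N$ has a subgradient $g$ with $|g|\le2$ and*
$$p\in E,\ \ g\cdot p<0\quad\Longrightarrow\quad x\cdot p\le-cN(x).$$

*Proof.* Let $W$ range over the subspaces spanned by subsets of $E$, including $\{0\}$. Let $\theta\in(0,1]$ be the minimum of $\operatorname{dist}(p,W)/|p|$ over such $W$ and $p\in E\setminus W$. Put $\varepsilon_0=0$, $\varepsilon_j=(\theta/8)^{d-j}$ for $1\le j\le d$, and $w_j=(1+\varepsilon_j^2)^{1/2}$. Define
$$N(x)=\max_W\,w_{\dim W}\operatorname{dist}(x,W).$$
Let $W$ attain the maximum, let $j=\dim W$, and let $x^\perp\neq0$ be the component of $x$ orthogonal to $W$. Then $g=w_jx^\perp/|x^\perp|$ is a subgradient. Comparison with $\{0\}$ gives $|x-x^\perp|\le\varepsilon_j|x^\perp|$.

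If $g\cdot p<0$, then $p\notin W$, and comparison with $W+\mathbb Rp$ gives
$$|x^\perp\cdot p|\ge\theta|p||x^\perp|\sqrt{1-w_j^2/w_{j+1}^2}\ge\tfrac12\theta\varepsilon_{j+1}|p||x^\perp|.$$
As $\varepsilon_j\le\theta\varepsilon_{j+1}/8$, we obtain $x\cdot p\le-\frac14\theta\varepsilon_{j+1}|p||x^\perp|$. Finally, $|x^\perp|\ge N(x)/2$. ∎

*Step 1: bounded error.* If $K$ is one point, then $\Delta=0$. Otherwise apply Lemma A.2 with $E=\{a-b:a,b\in K,\ a\ne b\}$, and write $N$ for $N(\Delta(v))$. For almost every $v$ with $\Delta(v)\neq0$,
$$N'=g\cdot\Delta'=\sum_{a,b}\pi_a\lambda_b\;g\cdot(a-b).$$
Here $\pi=\pi_{v,\zeta(v)}$, and $\lambda$ is a probability vector on the maximizers of $\ell_v(\bar\zeta,\cdot)$. For a negative term,
$$\ell_v(\zeta,a)-\ell_v(\zeta,b)\le\Delta\cdot(a-b)\le-cN.$$
Hence $\pi_a\le\pi_a/\pi_b\le\mu(\{a\})e^{-cvN}/\mu_{\min}$, where $\mu_{\min}$ is the smallest atom. It follows that $N'\ge-4e^{-cv}/\mu_{\min}$ whenever $N\ge1$. Since $N=0$ at $v=1/\sigma$,
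$$|\Delta(0)|\le1+\frac4{c\mu_{\min}}=:C_0.$$

*Step 2: trajectories have boundedly many pieces.* This step follows the description of the flow in [17, 18]. Given $x$, let $o$ be its projection onto $\operatorname{conv}\Gamma(x)$, and put
$$A=\{a\in\Gamma(x):(a-o)\cdot(x-o)=0\}.$$
These inner products are nonpositive on $\Gamma(x)$, so $o\in\operatorname{conv}A$. All points of $A$ lie at distance $s=(\operatorname{dist}(x,K)^2-|x-o|^2)^{1/2}$ from $o$. Hence $A$ determines both $o=o_A$ and $s$.

Along the ray $o+e^\tau(x-o)$, the squared distance to $a\in K$ exceeds the squared distance to points of $A$ by
$$|a-o|^2-s^2-2e^\tau(a-o)\cdot(x-o).$$
So $A$ consists of nearest points, and the ray solves (4), until the first time $\tau_1\in(0,\infty]$ at which some $a$ with $(a-o)\cdot(x-o)>0$ becomes nearest. At that time $o$ still lies in $\operatorname{conv}\Gamma$ but is no longer the projection. Therefore $s$ strictly increases, and there are at most $2^{|K|}$ pieces.

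*Step 3: an error bound for $\Xi$.* In the coordinates (6), each piece has constant velocity $o_A$. Fix a list $A_1,\dots,A_m$ of such sets, with $m\le2^{|K|}$. Given times $1=u_0\ge\dots\ge u_m=0$, the vertices of the path are
$$z_0=y,\qquad z_j=z_{j-1}-(u_{j-1}-u_j)\,o_{A_j}.$$
Require every $a\in A_j$ to maximize $\ell_u(z,\cdot)$ at both $(z_{j-1},u_{j-1})$ and $(z_j,u_j)$. These are linear inequalities in $(y,u_1,\dots,u_{m-1})$. Since $\ell$ is linear in $(z,u)$, any path satisfying them solves (6), and uniqueness gives $z_m=\Xi(y)$. By Step 2, every trajectory arises in this way.

Projections of polyhedra are polyhedra. Hence the graph of $\Xi$ is a finite union of closed polyhedra, and $\mathcal F$ is a finite union of polytopes.

Hoffman's theorem [23] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. On a piece of the graph that meets $\{\Xi=0\}$, it gives
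$$\operatorname{dist}(y,\mathcal F)\le C_1|\Xi(y)|.$$
On any other piece, the values of $\Xi$ form a closed set avoiding zero. The same bound holds there because $\operatorname{dist}(y,\mathcal F)\le|\Xi(y)|+2$.

Together with $|\Xi(y)|\le\operatorname{dist}(y,\mathcal F)$ and Step 1, this proves both inclusions. The volume follows from $\operatorname{Vol}(\mathcal F+\rho B)\asymp\rho^{d-\dim\mathcal F}$ for bounded $\rho$. ∎

### Proof of Theorem 4.5

Define
$$f_v(x)=-v^{-2}\log\int e^{-v^2|x-a|^2/2}\mu(da).$$
This is at least $\frac12\operatorname{dist}(x,K)^2$, and is nonincreasing in $v$ by monotonicity of $L^p(\mu)$ means. The curve $x(v)=\zeta(v)/v$ satisfies $x'=-\nabla f_v(x)/v$. Thus $f_v(x(v))$ is nonincreasing, and
$$f_v(x(v))\ge\tfrac12\operatorname{dist}(y,K)^2\qquad(0<v\le1/\sigma).\tag{7}$$

Let $\Sigma$ be the boundary of a small normal disk meeting $K$ only at its center. It is a round sphere of dimension $d-k-1$ whose mod 2 linking number with $K$ is one. Put $b=\frac12\operatorname{dist}(\Sigma,K)$. Each translate $\Sigma+w$ with $|w|\le b$ is also linked with $K$.

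For $a\in K$, we have $f_v(a)\le b^2/8+v^{-2}\log(1/\omega(b/2))$. Choose $v_0$ so that this is less than $b^2/2$ for $v\ge v_0$, and let $\sigma<1/v_0$. By (7), flowing $\Sigma+w$ from $v=1/\sigma$ to $v=v_0$ is a homotopy avoiding $K$.

The resulting sphere must meet $B$. Otherwise we could contract $K$ to a point inside $B$, and the linking number would vanish because $d-k-1<d-1$. Hence some $y\in\Sigma+w$ has $|x(v_0)|\le1$, and so
$$|\xi_\sigma(y)|\le|\zeta(v_0)|+v_0\le2v_0.$$
If $r\ge2v_0+1$, Lemma 3.1 gives $y+\sigma B\subset C_\alpha$. Therefore $C_\alpha$ contains a fraction at least $c\sigma^{d-k-1}$ of every $\Sigma+w$. Integrating over $w\in bB$ and applying Fubini's theorem gives $\operatorname{Vol}(C_\alpha)\ge c\sigma^{d-k-1}\operatorname{Vol}(bB)$. ∎

### Proof of Theorem 4.6

*Step 1: compactness.* Caffarelli's theorem [24, 25] concerns smooth positive densities $e^{-V}$ and $e^{-W}$ on $\mathbb R^d$. It states that the Brenier map from the first to the second is 1-Lipschitz if $\nabla^2V\preceq\lambda I\preceq\nabla^2W$ for some $\lambda>0$.

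The potential of $Y$ has Hessian $\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X\mid Y=y)$. Hence $G_\sigma=\sigma\xi^{\rm OT}_\sigma$ is a 1-Lipschitz gradient of a convex function. Every such map $G$ satisfies the co-coercivity inequality
$$|G(y)-G(y')|^2\le(G(y)-G(y'))\cdot(y-y').\tag{8}$$
For $a\in K$ and $\varepsilon>0$, the events $\{|Y-a|\le\varepsilon\}$ and $\{|G_\sigma(Y)|\le\varepsilon\}$ intersect for small $\sigma$. Thus $G_\sigma(a)\to0$. By Arzelà–Ascoli, it suffices to identify a subsequential limit $G$. It satisfies (8) and vanishes on $K$.

*Step 2: identification.* Fix $z\ne0$ and $\varepsilon>0$. Since $G_\sigma(Y)\sim\mathcal N(0,\sigma^2I)$, for small $\sigma$ we have
$$\mathbb P(|G_\sigma(Y)-z|\le\varepsilon)\ge\tfrac12e^{-|z|^2/(2\sigma^2)}>\mathbb P(\sigma|Z|>|z|+\varepsilon)\ge\mathbb P(\operatorname{dist}(Y,K)>|z|+\varepsilon).$$
Letting $\sigma\to0$ and then $\varepsilon\to0$, we find $y$ and $a(z)\in K$ with $G(y)=z$ and $|y-a(z)|\le|z|$.

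By (8), $|z|^2\le z\cdot(y-a)$ for all $a\in K$. Taking $a=a(z)$ forces $y=z+a(z)$. The same inequality then shows that $a(z)$ maximizes $z\cdot a$ over $K$. For $z=0$, any $a(z)\in K$ has these properties.

Now take any $y$, and put $z_0=G(y)$ and $p=y-z_0$. Applying (8) to $z+a(z)$ and $y$ gives $(z-z_0)\cdot(a(z)-p)\ge0$. Set $z=z_0+t\theta$ and let $t\downarrow0$. Limit points of $a(z)$ lie in $K_0=\arg\max_{a\in K}z_0\cdot a$, so $\theta\cdot p\le\max_{a\in K_0}\theta\cdot a$ for every $\theta$. Hence $p\in\operatorname{conv}K_0$, and $z_0$ is normal to $\operatorname{conv}K$ at $p$. This means $p=\Pi(y)$.

*Step 3: volumes.* For small $\sigma$, we have $G_\sigma(y)\cdot y/|y|\ge1/2$ on $|y|=2$. By monotonicity this also holds for $|y|\ge2$. So $C^{\rm OT}_\alpha\subset2B$ for small $\sigma$, and Step 2 then gives $C^{\rm OT}_\alpha\subset\operatorname{conv}K+\varepsilon B$.

Conversely, let $A$ be a compact subset of the interior of $\operatorname{conv}K$. Choose $b>0$ and finitely many $a_j\in K$ with $A+2bB\subset\operatorname{conv}\{a_j\}$. The probabilities $\mathbb P(|Y-a_j|\le b)$ stay bounded below. Hence there are points $y_j\in a_j+bB$ with $|\xi^{\rm OT}_\sigma(y_j)|\le M$, where $M$ does not depend on $\sigma$.

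For $y\in A$, choose $j$ maximizing $\xi_\sigma^{\rm OT}(y)\cdot a_j$. Monotonicity gives
$$b|\xi^{\rm OT}_\sigma(y)|\le\xi^{\rm OT}_\sigma(y)\cdot(y_j-y)\le\xi^{\rm OT}_\sigma(y_j)\cdot(y_j-y)\le M(2+b).$$
Thus $A\subset C^{\rm OT}_{\alpha'}$ for small $\alpha'$ and $\sigma$. This proves the equality in the theorem. The inequalities follow from Theorem 4.1 and $\mathcal F\subset\operatorname{conv}K$. ∎

### Proof of Theorem 4.7

*Flow matching.* The law $\mu$ is $k$-regular. Theorem 4.3 gives $C_\alpha\subset\{|\Xi|\le\delta\}$ with $\delta\asymp\sigma\log(1/\sigma)$.

A nearest point to $x$ has at most $k$ nonzero coordinates, each obtained by clipping the corresponding $x_l$. Therefore (4) takes the form
$$\dot x_l=(1-\theta_l)x_l,\qquad 0\le\theta_l\le1,\qquad \sum_l\theta_l\le k.$$
Hence $\prod_l|x_l(\tau)|\ge e^{(d-k)\tau}\prod_l|y_l|$. If $|\Xi(y)|\le\delta<1$, Lemma 3.2 gives $|x(\tau)|\le2$ for $0\le\tau\le\log(1/\delta)$. Consequently
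$$C_\alpha\subset\Big\{y\in[-2,2]^d:\ \prod_l|y_l|\le2^d\delta^{d-k}\Big\}.$$
This set has volume $O(\delta^{d-k}\log^{d-1}(1/\delta))$, by the tail formula for a sum of $d$ exponential variables.

*Optimal transport.* Write $T=\xi^{\rm OT}_\sigma$. By uniqueness, $T$ commutes with signed permutations of the coordinates. The probability of $\{|T(Y)|\le r/(4d)\}$ is positive and independent of $\sigma$, while $\mu(\{0\})=0$. Thus there is a fixed $b>0$ such that, for small $\sigma$, some $y'$ satisfies $|y'|\ge b$ and $|T(y')|\le r/(4d)$.

Let $|y|\le b/(2d)$. Apply a signed permutation to $y'$ to match its signs and its largest coordinate with those of $T(y)$. Then $T(y)\cdot y'\ge|T(y)||y'|/d$. By monotonicity,
$$\frac{|T(y)||y'|}{2d}\le T(y)\cdot(y'-y)\le T(y')\cdot(y'-y)\le\frac{r|y'|}{2d}.$$
So $C^{\rm OT}_\alpha$ contains the ball of radius $b/(2d)$. It is contained in $2B$ by the preceding proof. ∎

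### Proof of Theorem 4.8

We apply Lemma 3.1 to the compactly supported law of $L(\bar Y)$, with $\eta$ in place of $\sigma$.

*Part (a).* The Lipschitz bound gives
$$e(\bar Y)\le|\tilde\xi(L(\bar Y)+\eta Z')|+|Z'|.$$
Both terms have the $\chi_n$ distribution, so $\mathbb P(e(\bar Y)>R)\le2\alpha/3$. Adding $\mathbb P(Y\notin Q)$ proves the claim.

*Part (b).* Fix $y\in Q$, and let $\zeta$ be the lifted trajectory with $\zeta(1/\eta)=L(y)/\eta$. Put
$$U=L(\bar Y)-L(y),\qquad b(v)=\zeta(v)-vL(y),\qquad F(v)=\log\mathbb E\,e^{v\,b(v)\cdot U-v^2|U|^2/2}.$$
The posterior at $(v,\zeta(v))$ is the law of $\bar Y$ reweighted by this exponential. Write $\mathbb E_v$ and $\mathbb P_v$ for its expectation and probability. Then
$$b'=\mathbb E_vU,\qquad b(1/\eta)=0,\qquad |b(0)|=e(y),\qquad F(0)=0.$$
Let $D=\bar Y-y$. Since $|D|\le|U|\le\sqrt{J+1}\,|D|$,
$$I_\eta(y)\le-F(1/\eta)\le I_{\eta/\sqrt{J+1}}(y).\tag{9}$$
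Differentiation gives
$$\big(F-\tfrac12|b|^2\big)'=v\big(|\mathbb E_vU|^2-\mathbb E_v|U|^2\big)\le0,$$
which is a form of the Li–Yau inequality. Thus $e(y)^2/2\le-F(1/\eta)$, proving the first inequality. We prove the second in two steps.

*Step 1: a small score keeps the posterior near $y$.* Let $w$ have zero first block and $(l,j)$ block $(\cos(y_l/\rho_j),\sin(y_l/\rho_j))$. Then $|w|=\sqrt{dJ}$ and
$$-w\cdot U=\sum_{l,j}\rho_j\big(1-\cos(D_l/\rho_j)\big).$$
Every term is nonnegative. If $|D_l|\ge\eta$, then, since $|D_l|\le4$, some $j$ has $|D_l|/\rho_j\in[1,2]$. On this interval $1-\cos s\ge s/3$. Hence
$$-3w\cdot U\ge\sum_{l:\,|D_l|\ge\eta}|D_l|\ge|D|-\sqrt d\,\eta.$$
Using $\int_0^{1/\eta}\mathbb E_vU\,dv=-b(0)$, we obtain
$$\int_0^{1/\eta}\mathbb E_v|U|\,dv\le\sqrt{J+1}\,\big(\sqrt d+3w\cdot b(0)\big)\le S,\tag{10}$$
where $S=3\sqrt d\,(J+1)(1+e(y))\ge1$. In particular, $|b(v)|\le S$ for all $v\in[0,1/\eta]$.

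*Step 2: chaining over scales.* For $j\ge0$, let $s_j$ be the part of the integral in (10) over $[2^{-j-1}/\eta,\,2^{-j}/\eta]$. Then $\sum_js_j\le S$. Choose $v_j$ in this interval with $v_j\mathbb E_{v_j}|U|\le2s_j$, and put $v_{-1}=1/\eta$. We have $v_j\le v_{j-1}\le4v_j$.

Write $T=v_j|U|$. A change of measure gives
$$\begin{aligned}
F(v_{j-1})-F(v_j)&=\log\mathbb E_{v_j}\exp\Big[\big(v_{j-1}b(v_{j-1})-v_jb(v_j)\big)\cdot U-\tfrac12(v_{j-1}^2-v_j^2)|U|^2\Big]\\
&\ge\log\mathbb E_{v_j}e^{-5ST-8T^2}.
\end{aligned}$$
On $\{T\le4S\}$, the last exponent is at least $-37ST$. Markov's inequality gives $\mathbb P_{v_j}(T>4S)\le s_j/(2S)\le1/2$. Also, $\mathbb E_{v_j}[T\mid T\le4S]\le2s_j$. Jensen's inequality on this event yields
$$F(v_{j-1})-F(v_j)\ge\log\Big(1-\frac{s_j}{2S}\Big)-74Ss_j\ge-75Ss_j.$$
Since $U$ is bounded, $F(v_j)\to0$. Summing over $j$ gives $F(1/\eta)\ge-75S^2$. With (9), this is the second inequality.

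*Part (c).* For $y\in C^L_\alpha$, part (b) gives
$$e^{-75S_R^2}\le e^{-I_\eta(y)}\le e^{-\operatorname{dist}(y,A)^2/(2\eta^2)}+e^{-76S_R^2}.$$
As $e^{S_R^2}\ge2$, it follows that $\operatorname{dist}(y,A)^2\le152\,\eta^2S_R^2<(13\eta S_R)^2$. ∎

### Proof of Corollary 4.9

Projection onto $Q$ does not increase the distance to $K\subset Q$. Gaussian concentration gives
$$\mathbb P(|Z|>\sqrt d+13S_R)\le e^{-169S_R^2/2}.$$
Theorem 4.8(c) therefore applies to $A=K+\sigma(\sqrt d+13S_R)B$, and yields $C^L_\alpha\subset K+27\sigma S_RB$.

Since $R\le2\sqrt n+2\sqrt{2\log(3/\alpha)}$ and $n=d(2J+1)$, we have $27S_R\le C_{d,\alpha}\log^{3/2}(4/\eta)$. Coverage follows from Theorem 4.8(a).

For $k$-regular $\mu$, we have $\operatorname{Vol}(Q\cap(K+\rho B))\le C\rho^{d-k}$ for every $\rho>0$. Comparing with (2) completes the proof. ∎
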